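# Analysis of Thompson Sampling for the repeated prisoner's dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing sellers who each set prices with a bandit algorithm may learn to keep prices high without communicating. The basic test case for such algorithmic collusion is the repeated prisoner's dilemma. For Thompson Sampling, convergence to equilibrium was known under a condition that limits the effect of one player on the other, and to our knowledge the general dilemma was open. We settle it for Thompson Sampling with Beta posteriors. In every prisoner's dilemma with mean payoffs in $(0,1)$, play converges almost surely to mutual defection. Each player cooperates $\Theta(\ln T)$ times in $T$ rounds, and we identify the constant. Nevertheless, the *expected* number of cooperative plays is $T/(\ln T)^{\Theta(1)}$. Thus collusion always ends, but the chance that it lasts until time $T$ decays only as a power of $\ln T$. The almost sure result and the lower bound extend to $N$-player dilemmas with linear externalities.

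## 1 Introduction

Thompson Sampling (TS) [16] chooses each action with its posterior probability of being the best one. Agrawal and Goyal [2] proved that its expected regret in a stationary bandit problem is logarithmic. Kaufmann, Korda and Munos [12] then showed that it attains the constant of Lai and Robbins [13]. The main idea of [2] is that the posterior of an arm is frozen between two plays of that arm. The wait for the next play is therefore close to a geometric random variable, whose parameter is a binomial tail. We use this idea to study several copies of TS playing a game against each other.

The question comes from the study of algorithmic collusion. Calvano et al. [6] observed that Q-learning agents sustain high prices. Hansen, Misra and Pai [11] found this even for UCB learners that never observe their competitors. For the prisoner's dilemma, Douglas, Provost and Sundararajan [8] showed that identical deterministic bandit learners collude, while $\epsilon$-greedy learners with fixed $\epsilon$ do not. Banchio and Mantegazza [4] showed that Q-learners can sustain cooperation because the estimates of different actions are updated at different rates.

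The closest earlier work is by Xiong, Chen and Gao [17], who ask whether TS is susceptible to collusion. They prove convergence to equilibrium for two players with Gaussian posteriors, under a stability condition that limits how much a player's payoff depends on the opponent's action. They also report that collusive outcomes can arise without this condition. In a dilemma the dependence is necessarily strong: starting from mutual cooperation, a defector loses more when the opponent follows than it gained by defecting. TS has also been studied in zero-sum games [1], where collusion does not arise.

An algorithm with no adversarial regret would abandon a dominated action automatically. TS has no such guarantee, and in experiments it performs badly when the means drift while their gap stays fixed [18]. We first define the game and the algorithm, and then state the results.

### 1.1 The repeated prisoner's dilemma

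There are $N\ge2$ players. In each round $t=0,1,2,\dots$, every player either cooperates ($C$) or defects ($D$). A profile is a vector $a\in\{0,1\}^N$, where $a_q=1$ means that player $q$ defects. If player $p$ takes action $i$, its mean reward is $u_{p,i}(a)\in(0,1)$, a function of the coordinates other than $a_p$. Given the past and the profile, the players' rewards are independent and lie in $[0,1]$.

We extend $u_{p,i}$ multilinearly to $[0,1]^N$ and write
$$\rho_p=u_{p,C}(\mathbf 0),\qquad \pi_p=u_{p,D}(\mathbf 1),\qquad \sigma_p=u_{p,C}(\mathbf 1).$$
These are the payoffs for mutual cooperation, for mutual defection, and for cooperating alone. The game is a *dilemma* if there is $\Delta>0$ such that, for every $p$:

- **(G1)** Defection is strictly dominant: $u_{p,D}\ge u_{p,C}+\Delta$ everywhere.
- **(G2)** The function $u_{p,D}$ is affine, and nonincreasing in every coordinate.
- **(G3)** Mutual cooperation beats mutual defection: $\rho_p>\pi_p$.

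For $N=2$ affinity is automatic, so every prisoner's dilemma is included, symmetric or not. For larger $N$, examples are linear public goods games and two-price oligopolies with linear demand, whenever their payoffs satisfy (G1) and (G3).

Let $k_{p,i}(T)$ be the number of times $p$ takes action $i$ in the first $T$ rounds. By (G1), the regret of $p$ against its best fixed action, measured in mean rewards, lies between $\Delta\,k_{p,C}(T)$ and $k_{p,C}(T)$. We therefore state our bounds for $k_{p,C}(T)$.

### 1.2 Thompson Sampling

Each player runs the algorithm of [2], with private randomness, and sees only its own actions and rewards.

> **Algorithm 1: Thompson Sampling for one player**
>
> Start with $\alpha_C=\beta_C=\alpha_D=\beta_D=1$. In every round:
> 1. Draw $\theta_i\sim\mathrm{Beta}(\alpha_i,\beta_i)$ independently for $i=C,D$.
> 2. Take the action $i$ with the larger draw, and receive a reward $\tilde r$.
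> 3. Toss a coin of bias $\tilde r$. Increase $\alpha_i$ by one on a success, and $\beta_i$ by one on a failure.

Step 3 is the rounding device of [2]. It lets us treat all rewards as Bernoulli.

### 1.3 Our results

Constants may depend on the game. We write $\mathrm{KL}(a,b)$ for the Bernoulli Kullback–Leibler divergence.

**Theorem 1.** *For every two-player dilemma there are $c_1,c_2>0$ such that, for each player $p$ and all large $T$,*
$$\frac{T}{(\ln T)^{c_1}}\le \mathbb E[k_{p,C}(T)]\le\frac{T}{(\ln T)^{c_2}}.$$

**Theorem 2.** *In every $N$-player dilemma the following holds almost surely. Each player's conditional probability of defecting tends to $1$, and*
$$\lim_{T\to\infty}\frac{k_{p,C}(T)}{\ln T}=\frac1{\mathrm{KL}(\sigma_p,\pi_p)}\qquad\text{for every }p.$$

**Theorem 3.** *For every $N$-player dilemma there are $c,K>0$ with the following property. For all large $T$, with probability at least $(\ln T)^{-c}$, all players cooperate in every round $t$ with $K\ln T\le t\le T$.*

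**Remark 1.** Theorem 2 and the upper bound in Theorem 1 use neither (G3) nor the independence of the rewards across players.

The limit in Theorem 2 is the Lai–Robbins constant of a player whose opponents always defect. Strong laws of this kind are known for stationary bandits [10], where the expectation is also logarithmic. Theorem 1 shows that in a dilemma the expectation is not even $O(T^{1-\epsilon})$.

Unlike [17], we place no bound on the externalities relative to $\Delta$, and we allow any number of players. On the other hand, [17] allows more than two actions and uses Gaussian posteriors, so neither result contains the other.

## 2 Proof Techniques

This section is informal, and the proofs do not depend on it.

**Main technical difficulties.** Defection is better in every single round, but a player's two estimates are averages over different rounds. If the players tend to defect together and to cooperate together, the estimates approach $\pi_p$ and $\rho_p$, which are in the wrong order. The analysis in [2] compares both arms with a fixed threshold between their means. Here no such threshold exists.

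**Proof outline for two players.** We replace the fixed threshold by a comparison of waiting times. Let $x$ be a player's current probability of defecting, and $w$ its past frequency of defecting. Then $1/x$ is roughly the wait for its next defection, and $1/w$ is its average wait so far.

When $x=w$, the two estimates are updated at equal rates. Whatever the opponent does then affects both estimates equally, and dominance pushes $x$ upward. That equal rates favor dominant actions was observed in [4]. For TS the rates are usually unequal, but we show that $x=w$ acts as a one-way barrier, and above this barrier $w$ increases.

The barrier degenerates when $w$ is near $0$ or $1$, and there we use the structure of the game. Near $w=1$, a player can break through only if another player is already well below its own barrier. Near $w=0$, a defecting player can be pushed back only while another player is defecting too.

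These arguments apply from a time $s$ onward, except with probability $s^{-c}$. Misleading data collected before time $s$ can cause a geometric wait of length $e^{O(s)}$. Taking $s$ of order $\ln T$ gives the upper bound.

**Proof outline for $N$ players.** The same barriers show that the players switch to defection one after another. The exact constant then comes from the waiting times between cooperative plays.

For the lower bound, suppose that all players mostly defect for $n$ rounds. Each has then cooperated only $O(\ln n)$ times, so $O(\ln n)$ lucky outcomes make cooperation look good. The geometric waits let all players reach this point in the same round with probability $n^{-O(1)}$. The posteriors of defection are then frozen for $e^{\Omega(n)}$ rounds.

## 3 Regret bound for the two-player game

This section proves the upper bound in Theorem 1. The lemmas are stated for $N$ players, since we use them again in Section 4.

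Fix $\eta>0$ such that all payoffs lie in $[2\eta,1-2\eta]$. Quantities at time $t$ are evaluated just before round $t$, and $\mathcal F_t$ is the history at that moment. We omit the index $p$ when the player is clear. Put
$$n_i=\alpha_i+\beta_i=k_i+2,\qquad m_i=\alpha_i/n_i,\qquad \nu=\min\{n_C,n_D\}.$$
Let $x_p(t)$ be the probability, given $\mathcal F_t$, that $p$ defects in round $t$. Define
$$w_p(t)=\frac1t\sum_{r<t}x_p(r),\qquad y_p(t)=x_p(t)-w_p(t).$$
For $r\le t$ we have
$$w(t+1)-w(t)=\frac{y(t)}{t+1},\qquad |w(t)-w(r)|\le\frac{t-r}{t}.\tag{1}$$

Given $\mathcal F_t$, the players choose independently. Hence action $i$ has success probability $\mu_i(t)=u_{p,i}(\mathbf x(t))$, and $\mu_D\ge\mu_C+\Delta$. Fact 2 in Appendix A gives
$$m_i-m_j\ge z>0\quad\Longrightarrow\quad\Pr(p\text{ takes }j\mid\mathcal F_t)\le2e^{-\nu z^2/2}.\tag{2}$$

Throughout, $s$ is a large integer. *With high probability* (w.h.p.) means with probability at least $1-s^{-c}$ for all large $s$, where $c>0$ depends only on the game and on fixed parameters such as $\epsilon$ and $\gamma$. Terms $o(1)$ tend to zero as $s\to\infty$, uniformly over times $t\ge s$. Each proof invokes earlier lemmas for finitely many parameter values and works on the intersection of their events.

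**Lemma 1.** *There is $A\ge1$ such that, for every $\gamma>0$, w.h.p. the following hold for all $t\ge s$, all players $p\ne q$ and both actions $i$.*

*(a) $n_i(t)\ge(\ln t)/A$ and $m_i(t)\in[\eta,1-\eta]$.*

*(b) $m_i(t)$ is within $\gamma$ of the average of $\mu_i(r)$ over the rounds $r<t$ in which $p$ took $i$. The fraction of $p$'s defections at which $q$ also defected is within $\gamma$ of the average of $x_q(r)$ over $p$'s defections.*

*(c) $\hat w(t):=n_D(t)/(t+4)$ is within $\gamma$ of $w(t)$.*

*(d) $m_D(t)\ge u_{p,D}(\mathbf w(t))-(1-w_p(t))-\gamma$.*

*Proof.* See Appendix B.1. ∎

The drift of $x$ is governed by the quantity
$$B=\nu\left[\frac{x}{n_D}(\mu_D-m_D)-\frac{1-x}{n_C}(\mu_C-m_D)\right].$$
Call a time *$\epsilon$-rising* for $p$ if, at that time,
$$\nu\ge\ln^2s,\qquad m_C,m_D\in[\eta,1-\eta],\qquad x\in[\epsilon,1-\epsilon],\qquad B\ge\epsilon .$$

**Lemma 2.** *For all $\epsilon,\gamma>0$ there is $c>0$ such that w.h.p. the following hold. After time $s$, single steps of $x$ and $y$ are $o(1)$. Moreover, if $s\le r\le t$ and the times $r,\dots,t-1$ are all $\epsilon$-rising, then*
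$$\min\{x(t)-x(r),\;y(t)-y(r)\}\ge c\,\frac{t-r}{\sqrt t}-\gamma .$$

*Proof.* See Appendix B.2. ∎

The next lemma is the barrier at $x=w$.

**Lemma 3.** *Let $\epsilon\in(0,1/2)$, $\kappa_\epsilon=\Delta\epsilon/12$ and $\gamma\in(0,\kappa_\epsilon)$. There is $c>0$ such that w.h.p.:*

*(i) Every time $t\ge s$ with $w\in[\epsilon,1-\epsilon]$ and $|y|\le3\kappa_\epsilon$ is $\kappa_\epsilon$-rising.*

*(ii) If $s\le r\le t$, $y(r)\ge-2\kappa_\epsilon$, and $w\in[\epsilon,1-\epsilon]$ throughout $[r,t]$, then*
$$y(t)\ge\min\Big\{y(r)+c\,\frac{t-r}{\sqrt t},\ \kappa_\epsilon\Big\}-\gamma .$$

*Proof.* Since $n_C+n_D=t+4$,
$$B=\min\{\hat w,1-\hat w\}\left[\mu_D-\mu_C+(x-\hat w)\Big(\frac{\mu_D-m_D}{\hat w}+\frac{\mu_C-m_D}{1-\hat w}\Big)\right].$$
It follows that
$$B\ge\Delta\min\{\hat w,1-\hat w\}-2|x-\hat w| .$$
Apply Lemma 1 with tolerance $\kappa_\epsilon$. Under the hypotheses of (i) we get $B\ge11\kappa_\epsilon-8\kappa_\epsilon\ge\kappa_\epsilon$. Also $\nu\ge\epsilon t/2$ and $x\in[\kappa_\epsilon,1-\kappa_\epsilon]$. This proves (i).

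For (ii) we may assume $y(t)\le\kappa_\epsilon$. Let $r'\ge r$ be the earliest time such that $y\le\kappa_\epsilon$ throughout $[r',t]$. Either $r'=r$, or $y(r')\ge\kappa_\epsilon-\gamma/2$ because steps are small. Apply Lemma 2 with tolerance $\gamma/2$. By (i) and induction on time, $y$ stays at least $y(r')-\gamma/2\ge-3\kappa_\epsilon$ on $[r',t]$, and all these times are rising. The bound of Lemma 2 on $[r',t]$ gives the claim. ∎

From now on fix
$$\delta=\frac{\Delta^2}{128N},\qquad\kappa=\kappa_\delta .$$
Say that a player is *falling* if $w>\delta$ and $y<-\kappa$. A player that has cooperated often soon stops falling, and does not fall again for a long time.

**Lemma 4.** *For every $\epsilon\in(0,\delta]$ there is an integer $K_1$ such that, for every fixed $K_2>K_1$, w.h.p. the following holds. If $r_0\ge s$ and $w(r_0)\le1-\epsilon$, then the player is not falling at any time in $[K_1r_0,K_2r_0]$.*

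*Proof.* Choose an even $K_1$ with $2\kappa_\epsilon\ln(K_1/4)>1$. We claim that some time in $[r_0,K_1r_0]$ has $w\le\delta$ or $y\ge0$.

Suppose not. Then $w$ decreases on this interval and stays in $[\epsilon,1-\epsilon]$. We must have $y<-2\kappa_\epsilon$ throughout $[r_0,K_1r_0/2]$, since otherwise Lemma 3(ii) would give $y(K_1r_0)>0$. By (1), $w$ then decreases by at least $2\kappa_\epsilon\ln(K_1/4)>1$. This is impossible, and the claim follows.

Now suppose that the player is falling at some $t\in[K_1r_0,K_2r_0]$. Let $r\in[r_0,t)$ be the last time with $w\le\delta$ or $y\ge0$. In either case $y(r)\ge0$, because $w(r)\le\delta<w(r+1)$ forces $y(r)>0$.

On $[r,t]$ we have $w\ge\delta/2$. We also have $1-w\ge\epsilon/K_2$ there, because $t(1-w(t))$ is nondecreasing in $t$. Lemma 3(ii), with $\epsilon/K_2$ in place of $\epsilon$, gives $y(t)>-\kappa$. This is a contradiction. ∎

Lemma 2 does not cover a player that has hardly ever cooperated. Call a player *sparse* if $n_C<\ln^2s$.

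**Lemma 5.** *W.h.p. the following hold for every player.*

*(i) There are at most $\sqrt s$ times at which the player is sparse and $1-x>s^{-1/4}$.*

*(ii) Suppose that $s\le r\le t$, that the player is sparse at $t$, that $1-x(r)\le s^{-1/4}$, and that $\mu_C\le m_D-\Delta/2$ throughout $[r,t]$. Then $1-x(t)\le\kappa$.*

*Proof.* See Appendix B.3. ∎

We can now prove the central lemma: once a player has defected in a small constant fraction of the rounds, it moves to defection for good.

**Lemma 6.** *There is an integer $K$ such that w.h.p. the following holds for every player. If $w(t)\ge2\delta$ at some $t\ge s$, then $w\ge1-3\delta$ and $x\ge1-4\delta$ at all times from $Kt$ on.*

*Proof.* **Step 1: at some time nobody is falling.** Take $K_1$ from Lemma 4 for $\epsilon=\kappa/(4N)$, and put $L=2K_1$ and $K_2=L^N$. We claim that there is $t_1\in[s,2L^Ns]$ at which no player is falling and every sparse player has $1-x\le s^{-1/4}$.

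Suppose not, and consider the intervals $I_j=[L^js,2L^js)$ for $j=0,\dots,N$. By Lemma 5(i), somebody is falling at all but $N\sqrt s$ of the times in $I_j$. So some player $p_j$ is falling during at least a fraction $1/(2N)$ of $I_j$. A falling player has $1-x>\kappa$, and therefore $w_{p_j}(2L^js)\le1-\epsilon$. By Lemma 4, $p_j$ is not falling in any later interval. Thus $p_0,\dots,p_N$ are distinct, which is impossible.

**Step 2: from $t_1$ on, every player has $w\le\delta$ or $y\ge-2\kappa$.** Suppose that this first fails at time $t$, for player $p$. On $[t_1,t)$ every player $q$ has $x_q\ge w_q-\delta$. The slopes of $u_{p,D}$ are nonpositive, and their absolute values sum to at most $1$. Apply Lemma 1 with tolerance $\kappa$. At any time in $[t_1,t)$ with $w_p\ge1-\delta$, part (d) gives
$$\mu_C\le u_{p,D}(\mathbf x)-\Delta\le u_{p,D}(\mathbf w)+\delta-\Delta\le m_D+3\delta-\Delta\le m_D-\Delta/2.\tag{3}$$

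Let $r\in[t_1,t)$ be the last time at which $p$ is not falling. As in Lemma 4, $y(r)\ge-\kappa$, so $y(r+1)\ge-\kappa-o(1)$. At every time in $(r,t)$ we have $w>\delta$ and $-2\kappa\le y<-\kappa$. We show that each of these times is $(\kappa\Delta/2)$-rising.

If $w\le1-\delta$, this follows from Lemma 3(i). Suppose instead that $w>1-\delta$.

If $p$ were sparse at this time, it would have been sparse since $t_1$, and so would have had $w\ge1-\delta$ since $t_1$. Then (3) and Lemma 5(ii) would give $1-x\le\kappa$, contrary to $y<-\kappa$. Hence $\nu=n_C\ge\ln^2s$. Also $x\in[1/2,1-\kappa]$.

Put $\lambda=xn_C/n_D$ and $e=m_D-\mu_C$. We have $e\ge\Delta/2$ by (3), and $\lambda\le1-x$ because $x\le\hat w$. Therefore
$$B\ge\lambda(\Delta-e)+(1-x)e=\lambda\Delta+(1-x-\lambda)e\ge(1-x)\Delta/2\ge\kappa\Delta/2 .$$
So the time is rising, as claimed. Lemma 2 with tolerance $\kappa/2$ now gives $y(t)>-2\kappa$, a contradiction.

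**Step 3: $w$ increases.** Let $t\ge4L^Ns$ and $w(t)\in[2\delta,1-2\delta]$. Put $r=\lceil(1-\delta/2)t\rceil$. By (1), $w\in(\delta,1-\delta)$ on $[r,t]$, so Step 2 gives $y(r)\ge-2\kappa$. Lemma 3(ii) then gives $y(t)\ge\kappa/2$.

Thus $w$ increases by at least $\kappa/(2(t+1))$ whenever it lies in $[2\delta,1-2\delta]$. Choose $K$ with $(\kappa/2)\ln(K/2)>1$. If $w(t)\ge2\delta$, then $w$ exceeds $1-2\delta$ by time $Kt$, and afterwards it stays above $1-2\delta-o(1)$. Step 2 gives $x\ge w-2\kappa\ge1-4\delta$.

This proves the lemma for $t\ge4L^Ns$. Replacing $s$ by $\lfloor s/(4L^N)\rfloor$ gives the statement. ∎

It remains to handle players who almost never defect. For a set $Z$ of players, let $a^Z$ be the profile in which exactly the players of $Z$ cooperate.

**Lemma 7.** *W.h.p. the following holds for every nonempty $Z$ and all $s\le\tau\le t$. Suppose that throughout $[\tau,2t]$ we have $w_p<2\delta$ and $\nu_p\ge\ln^2s$ for $p\in Z$, and $w_q\ge1-3\delta$ for $q\notin Z$. Then, throughout $[\tau,t]$, every $p\in Z$ satisfies*
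$$m_{p,C}\le u_{p,D}(a^Z)-7\Delta/8\qquad\text{and}\qquad x_p\le\Delta/4 .$$

*Proof.* By multilinearity, $\mu_{p,C}(r)\le u_{p,C}(a^Z)+\sum_q|x_q(r)-a^Z_q|$. At any time in $[\tau,2t]$, the average of the last sum over all earlier rounds is $\sum_q|w_q-a_q^Z|\le3N\delta$. Player $p$ has cooperated in at least half of those rounds. Lemma 1 with tolerance $\delta$ gives $m_{p,C}\le u_{p,C}(a^Z)+7N\delta$. By (G1), the first inequality holds on all of $[\tau,2t]$.

Let $X=\max_{p\in Z}x_p$. Consider a time in $[\tau,2t]$ at which $X\le\Delta/4$, and a player $p\in Z$ with $x_p\ge\Delta/8$. By (G2),
$$\mu_{p,D}\ge u_{p,D}(a^Z)-\Delta/4\ge m_{p,C}+5\Delta/8 .$$
By (2), $m_{p,D}=m_{p,C}+o(1)$. Since $\nu=n_D$ and $n_D/n_C\le4\delta$,
$$B\ge\frac\Delta8\cdot\frac\Delta2-4\delta\ge\frac{\Delta^2}{32}.$$
So such a time is $(\Delta^2/32)$-rising for $p$.

It follows that $X$ cannot pass from above $\Delta/4$ to below $\Delta/8$ within $[\tau,2t]$. Indeed, consider the player attaining the maximum at the last time of such a passage with $X>\Delta/4$. Its $x$ would have to fall from $\Delta/4-o(1)$ to below $\Delta/8$ along rising times, contrary to Lemma 2.

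Hence if $X(r)>\Delta/4$ for some $r\in[\tau,t]$, then $X\ge\Delta/8$ on $[r,2r]$. This gives $\sum_{p\in Z}w_p(2r)\ge\Delta/16>2N\delta$, contrary to the hypothesis. ∎

**Proof of the upper bound in Theorem 1.** Let $N=2$ and $\gamma=\Delta/32$, and work on the events of Lemmas 1, 6 and 7. Put $T_1=\lceil e^{A(s/\gamma+2)}\rceil$. By Lemma 1(a), each player has taken each action at least $s/\gamma$ times by time $T_1$.

*One player switches to defection.* Suppose that $w_1,w_2<2\delta$ throughout $[s,2T_1]$. Let $\tau\in[s,T_1]$ be the first time at which both players have $n_D\ge\ln^2s$. There are at most $s$ mutual defections before $\tau$: either $\tau=s$, or one player has defected fewer than $\ln^2s$ times.

Lemma 7 with $Z=\{1,2\}$ gives $x_1,x_2\le\Delta/4$ on $[\tau,T_1]$. By Lemma 1(b), the sum of $x_2$ over player 1's defections before $\tau$ is at most $s+\gamma k_{1,D}(\tau)$. So the average of $x_2$ over its defections before $T_1$ is at most $\Delta/4+2\gamma$. Using Lemma 1(b) again,
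$$m_{1,D}(T_1)\ge u_{1,D}(\mathbf 0)-\Delta/4-3\gamma\ge m_{1,C}(T_1)+\Delta/2 .$$
By (2), $x_1(T_1)=1-o(1)$, a contradiction. So one player, say player 1, has $w\ge2\delta$ at some time in $[s,2T_1]$. By Lemma 6 it has $w_1\ge1-3\delta$ from $T_2=2KT_1$ on.

*The other player follows.* Suppose that $w_2<2\delta$ on $[T_2,2T_2]$. Lemma 7 with $Z=\{2\}$ gives $x_2(T_2)\le\Delta/4$ and $m_{2,C}(T_2)\le\pi_2-7\Delta/8$. But $\mu_{p,D}\ge\pi_p$ always, so $m_{p,D}\ge\pi_p-\gamma$ at all times after $s$. This again contradicts (2). By Lemma 6, both players have $w\ge1-3\delta$ and $x\ge1-4\delta$ from $T_3=2KT_2$ on.

*Counting cooperative plays.* From $T_3$ on, $\mu_{p,C}\le\pi_p-\Delta+4\delta$. At any time with $k_{p,C}\ge8T_3/\Delta$ we therefore have $\nu_p\ge T_3$ and
$$m_{p,C}\le\pi_p-\Delta+4\delta+\Delta/8+\gamma\le m_{p,D}-\Delta/2 .$$
Choose $s=\lfloor\gamma\ln T/(2A)\rfloor$, so that $T_3=\Theta(\sqrt T)$. By (2), all such times have $1-x_p\le1/T$.

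The expected number of cooperative plays before $T$ at times with $1-x_p\le1/T$ is at most $1$. Adding the contribution of the failure event,
$$\mathbb E[k_{p,C}(T)]\le 8T_3/\Delta+2+Ts^{-c}\le T/(\ln T)^{c/2}$$
for large $T$. ∎

## 4 Regret bound for the $N$-player game

This section proves Theorem 2.

**Convergence.** Let $\gamma=\Delta/32$, and work on the events of Lemmas 1, 6 and 7. Let $Z$ be the set of players with $w_p(t)<2\delta$ for all $t\ge s$. By Lemma 6, every other player eventually has $w\ge1-3\delta$ and $x\ge1-4\delta$. By Lemma 1(a), all counts tend to infinity.

Suppose that $Z$ is nonempty. Then Lemma 7 applies at all large times. So each $p\in Z$ eventually has
$$x_p\le\Delta/4,\qquad m_{p,C}\le u_{p,D}(a^Z)-7\Delta/8,\qquad \mu_{p,D}\ge u_{p,D}(a^Z)-\Delta/4 .$$
Since $p$ defects infinitely often, Lemma 1(b) gives $m_{p,D}\ge m_{p,C}+\Delta/2$ eventually. Then (2) gives $x_p\to1$, a contradiction.

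So $Z$ is empty. Eventually $\mu_{p,C}\le\sigma_p+4N\delta$ for all $p$, while $\mu_{p,D}\ge\pi_p\ge\sigma_p+\Delta$. Again $m_{p,D}\ge m_{p,C}+\Delta/2$ eventually, and so $x_p\to1$.

The probability of the events used tends to $1$ as $s\to\infty$. Hence $\mathbf x(t)\to\mathbf 1$ almost surely.

**The constant.** Fix a player and write $I=\mathrm{KL}(\sigma_p,\pi_p)$. Applying Lemma 1 with arbitrarily small tolerances, we have almost surely
$$m_C\to\sigma_p,\qquad m_D\to\pi_p,\qquad n_C\to\infty,\qquad n_C/n_D\to0 .$$
For small $z>0$,
$$\Pr(\theta_C>\pi_p+z)\Pr(\theta_D\le\pi_p+z)\le1-x\le\Pr(\theta_C>\pi_p-z)+\Pr(\theta_D\le\pi_p-z).$$
We estimate the terms in $\theta_C$ by Fact 1 and those in $\theta_D$ by Fact 2, and let $z\to0$. This gives
$$1-x(t)=\exp\big(-k_C(t)(I+o(1))\big)\qquad\text{as }t\to\infty.\tag{4}$$

Following [2], let $Y_j$ be the number of times $t$ with $k_C(t)=j$. This is the wait between the $j$th and $(j+1)$th cooperative plays. Let $\Lambda_j$ be the sum of $1-x(t)$ over those times.

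At most one cooperative play occurs at those times, so $\mathbb E\Lambda_j\le1$ and $\Pr(\Lambda_j>j^2)\le j^{-2}$. Summing conditional probabilities also shows that the play occurs while the running sum is at most $j^{-2}$ with probability at most $j^{-2}$. By the Borel–Cantelli lemma, $j^{-2}\le\Lambda_j\le j^2$ for all large $j$.

With (4), this gives $Y_j=e^{j(I+o(1))}$. The $k$th cooperative play therefore occurs at time $e^{k(I+o(1))}$, and $k_C(T)/\ln T\to1/I$. ∎

## 5 Lower bound on the duration of collusion

This section proves Theorem 3, which implies the lower bound in Theorem 1.

We exploit an event of polynomially small probability at a horizon of order $\ln T$. Such events for a single bandit algorithm are studied in [9]. Arora, Marinov and Mohri [3] used them to obtain nearly linear regret for UCB run on top of other bandit algorithms. The additional difficulty here is that all players must switch at the same time. We first control one player in isolation.

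**Lemma 8.** *Let $\pi,\rho\in(0,1)$. There is $K$ such that, for all large $n$, there are integers $L$ and $J$ with $\ln n\le J\le K\ln n$ and $L\le(1-\rho)J$ for which the following holds.*

*Run Algorithm 1 with independent Bernoulli$(\pi)$ outcomes for $D$. Let the outcomes for $C$ be $L$ failures followed by successes. Then, with probability at least $n^{-K}$,*
$$k_C(n)=J\qquad\text{and}\qquad|m_D(n)-\pi|\le(\ln n)^{-2}.$$

*Proof.* See Appendix B.4. ∎

**Reaching cooperation.** Put $\gamma=\min_p(\rho_p-\pi_p)/4$ and $n=\lceil2\gamma^{-2}\ln T\rceil$. Let $Q$ be the law of $N$ independent runs of Lemma 8, with parameters $(\pi_p,\rho_p)$ and a common constant $K$. Let $E$ be the set of $n$-round histories of actions and outcomes that have positive $Q$-probability and satisfy the conclusion of the lemma for every player. Then $Q(E)\ge n^{-NK}$.

Compare the probabilities of a history in $E$ under $Q$ and in the game. The factors for the actions agree, since each depends only on that player's own past. The factors for the outcomes agree in rounds where everyone defects. There are at most $NK\ln n$ other rounds. In each of them, the outcome factor is at least $\eta^N$ in the game and at most $1$ under $Q$. Hence, in the game,
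$$\Pr(E)\ge\eta^{N^2K\ln n}\,n^{-NK}=(\ln T)^{-O(1)} .$$

**Remaining there.** Condition on a history in $E$. For each player $p$, generate in advance the independent Bernoulli$(\rho_p)$ outcomes of future rounds of mutual cooperation.

At least a fraction $\rho_p$ of its first $J_p$ cooperative outcomes are successes. By Fact 5, its posterior mean after $k$ further outcomes is below $\rho_p-\gamma$ with probability at most $e^{-\gamma^2(J_p+k)/2}$. Since $J_p\to\infty$, these bounds sum to $o(1)$ over all $p$ and $k\ge0$. Condition on outcomes for which none of these deviations occurs.

As long as everyone cooperates, the posterior of $D$ is frozen, with $m_D\le\pi_p+\gamma$ and $n_D\ge n/2$. By Fact 2, player $p$ defects after $k$ such rounds with probability at most
$$\Pr(\theta_C\le\rho_p-2\gamma)+\Pr(\theta_D\ge\pi_p+2\gamma)\le e^{-2\gamma^2(J_p+k)}+T^{-2}.$$
The sum over $p$ and $k\le T$ is $o(1)$. So, given $E$, everyone cooperates in rounds $n,\dots,T$ with probability $1-o(1)$. This proves Theorem 3. ∎

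**Conclusion.** In the prisoner's dilemma, Thompson Sampling reaches the equilibrium almost surely, although its expected regret is linear up to logarithmic factors. Several questions remain open. We have not determined the exact exponent in Theorem 1, and its upper bound is proved only for two players. Our barrier uses the fact that there are two actions, and Step 2 of Lemma 6 uses linearity of the externalities. Games with many prices, and nonlinear games with many players, are therefore not covered.

## A Facts used in the analysis

In Facts 1 and 2, $\theta\sim\mathrm{Beta}(\alpha,\beta)$ with positive integer parameters, and $n=\alpha+\beta$.

**Fact 1** ([2], Fact 1). *We have $\Pr(\theta>z)=\Pr(\mathrm{Bin}(n-1,z)\le\alpha-1)$.*

In particular, $\Pr(\theta>z)\ge(1-z)^n$. For $z\ge a:=(\alpha-1)/(n-1)$, the standard binomial tail estimates give
$$\tfrac1n\,e^{-(n-1)\mathrm{KL}(a,z)}\le\Pr(\theta>z)\le e^{-(n-1)\mathrm{KL}(a,z)} .$$

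**Fact 2** ([15]). *For $z\ge0$, both $\Pr(\theta\ge\alpha/n+z)$ and $\Pr(\theta\le\alpha/n-z)$ are at most $e^{-2nz^2}$.*

**Fact 3** (see [7]). *Let $f_C,f_D$ be the posterior densities, and let $h=\int_0^1z(1-z)f_C(z)f_D(z)\,dz$. A success of $D$ changes $x=\Pr(\theta_D>\theta_C)$ by $h/\alpha_D$, and a failure of $D$ changes it by $-h/\beta_D$. A success of $C$ changes it by $-h/\alpha_C$, and a failure of $C$ changes it by $h/\beta_C$.*

*Proof.* Let $f$ be the $\mathrm{Beta}(\alpha,\beta)$ density. By Fact 1, raising $\alpha$ by one increases $\Pr(\theta>z)$ by $z(1-z)f(z)/\alpha$. Raising $\beta$ by one decreases it by $z(1-z)f(z)/\beta$. Integrate against the density of the other action. ∎

**Fact 4** ([5], [14]). *A log-concave density $f$ on $\mathbb R$, with distribution function $F$ and variance $v$, satisfies*
$$\frac{\min\{F(z),1-F(z)\}}{\sqrt{3v}}\le f(z)\le\frac1{\sqrt v}.$$

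**Fact 5** (Azuma–Hoeffding). *Let $X_1,X_2,\dots\in[0,1]$ be adapted to a filtration, and let $M_k$ be the sum of the first $k$ variables minus the sum of their conditional means. For $z,a,b>0$,*
$$\Pr(\pm M_k\ge z)\le e^{-2z^2/k},\qquad\Pr(\exists k:\ M_k\ge ak+b)\le e^{-8ab}.$$

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

List the rounds in which $p$ takes action $i$. Given $\mathcal F_r$ and this choice in round $r$, the outcome has mean $\mu_i(r)$, and $q$ defects with probability $x_q(r)$. So Fact 5 applies along this list.

Let $A=2\ln(2/\eta)$, and suppose that $n_i(t)<(\ln t)/A$. Throughout $[t/2,t]$ the other action has then been taken at least $t/4$ times. Outside an event of probability $e^{-\Omega(t)}$, its posterior mean is at most $1-\eta$ at all these times. Its draw is then at most $1-\eta/2$ with probability at least $1/2$.

By Fact 1, each of these rounds selects $i$ with probability at least $\frac12(\eta/2)^{n_i}\ge\frac1{2\sqrt t}$. Yet the interval contains a wait of at least $t/(3\ln t)$ rounds without a play of $i$. Comparison with a geometric variable, and a union bound over the start of the wait, bound the probability of this by $t\exp(-\sqrt t/(6\ln t))$. Summing over $t\ge s$ proves the first part of (a).

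By Fact 5, the averages in (b) deviate by more than $\gamma$ after $k$ plays with probability $O(e^{-c'k})$, for some $c'>0$. Summing over $k\ge(\ln s)/A-2$ proves (b). Part (b) with tolerance $\eta$ gives the rest of (a). Part (c) follows from Fact 5 applied to the indicators of defection.

For (d), apply Fact 5 to the indicators of a successful defection. W.h.p., for all $t\ge s$,
$$\alpha_D(t)\ge\sum_{r<t}x_p(r)\mu_D(r)-\frac{\gamma t}2\ge\sum_{r<t}\mu_D(r)-t(1-w_p(t))-\frac{\gamma t}2 .$$
Since $u_{p,D}$ is affine, $\sum_{r<t}\mu_D(r)=t\,u_{p,D}(\mathbf w(t))$. Finally, $m_D\ge\alpha_D/(t+4)$. ∎

### B.2 Proof of Lemma 2

Let $\xi_i=\ln(\theta_i/(1-\theta_i))$. Its density is proportional to $e^{\alpha_i\xi}/(1+e^\xi)^{n_i}$, which is log-concave. Its variance is $\psi'(\alpha_i)+\psi'(\beta_i)$, where $\psi'(k)=\sum_{j\ge k}j^{-2}\in[1/k,2/k]$.

Thus $\xi_D-\xi_C$ is log-concave. It is positive with probability $x$, and its density at $0$ is the number $h$ of Fact 3. When $m_C,m_D\in[\eta,1-\eta]$, its variance lies between $4/\nu$ and $8/(\eta\nu)$. Fact 4 then gives
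$$\min\{x,1-x\}\sqrt{\eta\nu/24}\le h\le\sqrt\nu/2 .$$
By Fact 3, $|x(t+1)-x(t)|\le K_0/\sqrt{\nu(t)}$, where $K_0=1/(2\eta)$. Together with Lemma 1(a) and (1), this proves that steps are $o(1)$.

Write $g(\mu,m)=(\mu-m)/(m(1-m))$. By Fact 3,
$$\mathbb E[x(t+1)-x(t)\mid\mathcal F_t]=h\left[\frac x{n_D}g(\mu_D,m_D)-\frac{1-x}{n_C}g(\mu_C,m_C)\right].$$
At an $\epsilon$-rising time, (2) gives $|m_C-m_D|=O(\nu^{-1/2})$. The drift therefore equals
$$\frac h\nu\left[\frac B{m_D(1-m_D)}+O(\nu^{-1/2})\right],$$
which is at least $c_0/\sqrt\nu$ for a constant $c_0>0$ and all large $s$.

Fix $r$, condition on a history for which $r$ is rising, and put $\lambda=c_0\sqrt{\nu(r)}/K_0^2$. Since $\nu$ is nondecreasing, Hoeffding's lemma shows that
$$\exp\Big(-\lambda\Big[x(t)-x(r)-\frac{c_0}2\sum_{r\le j<t}\nu(j)^{-1/2}\Big]\Big),$$
stopped at the first time that is not rising, is a supermartingale. By the maximal inequality, the stopped bracket ever falls below $-\gamma$ with probability at most $e^{-c'\sqrt{\nu(r)}}$, where $c'=\gamma c_0/K_0^2$.

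We sum this bound over $r$ using waiting times. At a rising time, each action is taken with probability at least $\epsilon$. So the expected number of rising times with $n_i=j$ is at most $1/\epsilon$. The total failure probability is at most
$$\frac2\epsilon\sum_{j\ge\ln^2s}e^{-c'\sqrt j}\le s^{-c'/2}$$
for large $s$.

Outside this event, $x(t)-x(r)\ge(c_0/2)(t-r)/\sqrt t-\gamma$, because $\nu(j)\le t$. By (1), the same bound holds for $y$ with $c_0/4$ in place of $c_0/2$. ∎

### B.3 Proof of Lemma 5

For each $j$, the expected number of times with $n_C=j$ and $1-x>s^{-1/4}$ is at most $s^{1/4}$. Summing over $j<\ln^2s$ and applying Markov's inequality proves (i).

For (ii), replace $r$ by the last time up to $t$ with $1-x\le s^{-1/4}$. Then $t-r\le\sqrt s$ by (i). Since $n_D\ge s/2$, the mean $m_D$ stays within $2/\sqrt s$ of $z:=m_D(r)$ on $[r,t]$.

Put $n=n_C(r)$, so that $(\ln s)/A\le n<\ln^2s$. At time $r$, compare both draws with the threshold $\max\{z,m_C\}+1/n$. By Fact 2, $\theta_D$ lies below it with probability at least $1/2$. Fact 1 and the inequality $\mathrm{KL}(a,b)\le(a-b)^2/(b(1-b))$ give
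$$s^{-1/4}\ge1-x(r)\ge\frac1{2n}\exp\Big(-\frac{4n}\eta\Big((z-m_C(r))^++\frac2n\Big)^2\Big).$$
Hence there are constants $b_1,b_2>0$ with
$$W:=n\,(z-m_C(r))\ge\sqrt{b_1n\ln s}\ge b_2\ln s .$$

Apply the second part of Fact 5 starting from each of the first $\ln^2s$ cooperative plays. W.h.p., for each such start and every $k$, the next $k$ outcomes exceed their conditional means by at most $\Delta k/8+(b_2/2)\ln s$ in total.

Suppose that $k$ cooperative plays occur in $[r,t)$. Their conditional means are at most $z-3\Delta/8$, so
$$(n+k)(z-m_C(t))\ge W/2+\Delta k/4 .$$
If $k\le n$, then $(n+k)(z-m_C(t))^2\ge W^2/(8n)$. If $k>n$, the same quantity is at least $\Delta^2k/32$. Both bounds are $\Omega(\ln s)$.

Since $n+k<\ln^2s$, the gap $z-m_C(t)$ is $\Omega((\ln s)^{-1/2})$, so replacing $z$ by $m_D(t)$ changes it by a factor $1+o(1)$. As $\nu(t)=n+k$, inequality (2) gives $1-x(t)=o(1)\le\kappa$. ∎

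### B.4 Proof of Lemma 8

Write $\ell=\ln n$ and $b=\ln\frac1{1-\pi}$. Put
$$J=\Big\lceil\ell\,\max\Big\{1,\frac1{(1-\rho)b}\Big\}\Big\rceil ,$$
and let $L$ be the largest integer with $(1-\pi)^{L+1}\ge8J/n$. Then $L\sim\ell/b$ and $L\le(1-\rho)J$.

Let $p_j$ be the probability that the posterior draw for $C$ exceeds $\pi$ after $j$ of its prescribed outcomes. We have $p_j=(1-\pi)^{j+1}$ for $j\le L$, and $p_j$ increases afterwards. Hence
$$\min_jp_j=p_L\in\Big[\frac{8J}n,\ \frac{8J}{(1-\pi)n}\Big].$$

Put $n_0=\lceil\ell^7\rceil$, and generate the outcomes of $D$ in advance. Each of the following has probability $1-o(1)$.

- After every number $k\ge n_0/2$ of plays of $D$, we have $|m_D-\pi|\le\ell^{-2}$. This follows from Fact 5.
- The count $j_0:=k_C(n_0)$ is less than $L$. Indeed, until the failures are used up, the run is a stationary bandit problem with means $\pi$ and $0$. Theorem 1 of [2] bounds the expected regret of two-armed TS with gap $\pi$ by $O(\pi^{-1}\ln n_0+\pi^{-3})$. So the expected number of plays of the worse arm is $O(\ln\ell)=o(L)$, and Markov's inequality applies.

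Condition on outcomes of $D$, and on a history of the first $n_0$ rounds, with these two properties. At every later time, Fact 2 gives $|\theta_D-\pi|\le2\ell^{-2}$ except with probability $2e^{-\ell^3}$.

For $j<J$, moving the threshold in Fact 1 by $2\ell^{-2}$ from $\pi$ changes each binomial term by a factor $(1+O(\ell^{-2}))^{J}=1+o(1)$. So while $k_C=j<J$, each round selects $C$ with probability between $p_j/2$ and $q_j:=\min\{2p_j,1\}$.

Consequently, any prescribed sequence of waiting times $g_{j_0},\dots,g_{J-1}\ge1$ has probability at least $\prod_j(1-q_j)^{g_j-1}q_j/4$, with the convention $0^0=1$. Let $G_j$ be independent geometric variables on $\{1,2,\dots\}$ with parameters $q_j$. Then
$$\Pr(k_C(n)=J)\ge4^{-J}\,\Pr\Big(\sum_{j=j_0}^{J-1}G_j=n-n_0\Big).$$

The terms with $j\ne L$ have total mean at most $J/q_L\le n/16$. Their sum is therefore at most $n/2$ with probability at least $7/8$. In that case, $G_L$ takes the one value needed with probability at least
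$$q_L(1-q_L)^n\ge n^{-1}e^{-32J/(1-\pi)} .$$
Since $J=O(\ln n)$, the product of these bounds is $n^{-O(1)}$. ∎
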